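# A Short Proof of the Finite-Horizon Regret Envelope for Greedy Bandits

Claude

*Autonomous unpublished manuscript*

> Greedy allocation with pseudo-counts is among the easiest ways to run a sequential experiment. Zhou, Li, and Wang (2026) bound its regret on Bernoulli bandits from both sides, using an explicit linear term and a transient term. We give a short, self-contained proof of both parts of their theorem, with remainders that are uniform in the horizon. For the regularized policy, we couple the lowest scores of the arms with independent exponential variables and cut each pull count at one deterministic threshold. The absorbing probabilities then follow from memorylessness, and the transient term from Wald's identity. The proof needs no almost-sure absorption theorem, no asymptotics of Stieltjes integrals, and no estimates conditioned on the absorbing arm.

## 1. Introduction

A platform that tests several designs can send each new user to the design with the best smoothed success rate. Optimistic smoothing makes it unlikely that early bad luck eliminates the best design, but it also keeps inferior designs in use for longer. Choosing the amount of smoothing requires accurate estimates of both effects.

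Zhou, Li, and Wang (2026), henceforth ZLW, provide such estimates for Bernoulli bandits. They show that, as the regularization grows,

$$R_{\mathrm{linear}}(T)(1-o(1))-o(1)\le R(T)\le \bigl(R_{\mathrm{linear}}(T)+R_{\mathrm{transient}}\bigr)(1+o(1)),$$

and they give a non-asymptotic counterpart for the pure greedy policy. Their proof occupies eight appendices. Its longest part conditions on the arm that eventually absorbs and estimates the number of pulls of every other arm. These estimates have a singularity where a comparison walk loses its drift, so the resulting integral is treated in five regions, with a further correction for ties.

This paper shows that the conditioning can be avoided. Outside a negligible event, an arm that is pulled more than a fixed polynomial number of times must nearly win a race between exponential variables. This one implication gives both sides of the envelope.

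### 1.1. Literature Review

The closest work is that of ZLW, and we know of no other proof of their theorem. We take from them the use of score minima, the two-sided Lundberg and tilted Wald bounds, and the observation that the minima are approximately exponential. For pure greedy we also follow their regret identity and their split by initial successes. All of these ingredients are proved below.

Bayati et al. (2020) and Jedor et al. (2021) analyze greedy policies through the event that a good arm's average never falls below a given level, and the former use Lundberg's inequality for this purpose. Running minima of indices are older and appear, for example, in Weber's (1992) proof of the Gittins index theorem. Cowan and Katehakis (2015) obtain the constant $K-1$ for a related policy with a time-dependent bonus. Banihashem et al. (2023) establish a similar trade-off for optimistic myopic agents, up to constants in the exponent.

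Our probabilistic tools are standard. They are exponential change of measure (Asmussen and Albrecher, 2010), Wald's identity, the inequality of Hoeffding (1963), and the distributional transform (Rüschendorf, 2009).

### 1.2. Our Contributions

First, we replace the asymptotic analysis of the regularized policy by a coupling and a cutoff. The coupling takes the place of the Stieltjes replacement and the piecewise integration in Appendices D and E of ZLW. The cutoff takes the place of the conditional abandonment asymptotics in their Appendix F and of the endpoint analysis of the tilted drift in their Appendix C.

Second, we obtain the pure-greedy bounds, with the same explicit constants, without the absorption theorem of their Appendix A. A single one-arm lemma serves both policies and both signs of the drift.

Section 2 states the theorem and outlines the argument, and Section 3 concludes. The proofs are in the electronic companion that follows the references.

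## 2. The Regret Envelope for Bernoulli Bandits

### 2.1. Problem Setup

Fix $K\ge2$ and $\epsilon_{\mathrm p}\in(0,1/2)$. The arm means satisfy $1-\epsilon_{\mathrm p}\ge p_1\ge\dots\ge p_K\ge\epsilon_{\mathrm p}$ and $p_1>p_K$. Write $\delta_{ij}=p_i-p_j$ and $\delta_i=\delta_{1i}$, and call arm $i$ suboptimal if $\delta_i>0$.

Each arm $j$ has its own infinite stream of $\mathrm{Bernoulli}(p_j)$ rewards, and all rewards are independent. Let $S_j(k)$ be the sum of the first $k$ rewards in the stream. Let $N_j(T)$ count the pulls of arm $j$ in the first $T$ periods, and let $N_j=\lim_{T\to\infty}N_j(T)$. The regret is

$$R(T)=\sum_{j}\delta_j\,\mathbb E N_j(T).$$

We write $\mathbb E[X;B]$ for $\mathbb E[X\mathbf 1_B]$.

### 2.2. Greedy Policies and Score Minima

Let $\alpha\ge p_1\beta\ge0$. After $k$ pulls, arm $j$ has score

$$Y_j(k)=\frac{S_j(k)+\alpha}{k+\beta}.$$

The policy pulls every arm once. From then on it pulls an arm of highest current score, chosen uniformly among ties. Define

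$$\Delta_j=\alpha-p_j\beta,\qquad \sigma_j^2=p_j(1-p_j),\qquad \lambda_j=2\Delta_j/\sigma_j^2,$$

$$M_j=\inf_{k\ge1}Y_j(k),\qquad \tau_j(y)=\inf\{k\ge1:Y_j(k)<y\}.$$

Both $M_j$ and $\tau_j(y)$ depend only on the stream of arm $j$, and $\tau_j(y)<\infty$ exactly when $M_j<y$.

For $y\in(0,1)$, consider

$$\varphi(t)=(1-p_j)e^{ty}+p_je^{-t(1-y)}.$$

This function is strictly convex, with $\varphi(0)=1$, $\varphi'(0)=y-p_j$ and $\varphi(\infty)=\infty$. The *Lundberg root* $\theta_j(y)$ is the largest solution of $\varphi(t)=1$, and the *tilted drift* is $v_j(y)=\varphi'(\theta_j(y))$. If $y<p_j$, both are positive. If $y\ge p_j$, then $\theta_j(y)=0$ and $v_j(y)=y-p_j$.

### 2.3. The Two-Sided Regret Envelope

The regularized bounds concern the following regime of ZLW.

**Assumption 1 (Asymptotic regime).** $\Delta_1\to\infty$, with $\beta=O(\Delta_1)$ and $\Delta_j=\Theta(\Delta_1)$ for all $j$. There is a $\kappa\in(1/2,1)$ such that each positive gap $\delta_{ij}$ is $\Theta(\Delta_1^{-\kappa})$.

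Let $Q_i$ be the event that only arm $i$ is pulled from some period onward. With $\delta_{K,K+1}=\infty$, set

$$\widetilde{\mathbb P}(Q_i)=\sum_{m=i}^K\frac1m\exp\Big\{-\sum_{h=1}^m\lambda_h\delta_{hm}\Big\}\Big[1-\exp\Big\{-\delta_{m,m+1}\sum_{h=1}^m\lambda_h\Big\}\Big].$$

The pure-greedy bounds use the following constants, in which the minima $M_h$ are computed with parameters $(\alpha,\beta)=(1,1)$. For $A\subseteq\{1,\dots,K\}$ and $i\in A$, set

$$\underline\psi_i^A=\mathbb E\exp\Big\{-\sum_{h\in A\setminus\{i\}}\theta_h(M_i)\Big\},\qquad \overline\psi_i^A=\mathbb E\exp\Big\{-(1-M_i)\sum_{h\in A\setminus\{i\}}\theta_h(M_i)\Big\}.$$

Let $\mathcal H_j(y)=\min\{T,\ e^{-(1-y)\theta_j(y)}/v_j(y)\}$, where $1/0=\infty$. For $j\in A$ with $p_j\ne p_i$, define $\overline\mu^A_{j|i,T}$ by

$$\underline\psi_i^A\,\overline\mu^A_{j|i,T}=\mathbb E\big[\mathcal H_j(M_i);\ M_h\le M_i\ \forall h\in A\setminus\{i,j\}\big]+T\,\mathbb P\Big(M_j=M_i=\max_{h\in A}M_h\Big).\tag{1}$$

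Finally, let $\pi_A=\prod_{h\in A}p_h\prod_{h\notin A}(1-p_h)$ and $P_\Sigma=\sum_hp_h$, and set

$$\underline{\mathbb P}_{\mathrm{pg}}(Q_i)=\pi_\varnothing\frac{p_i}{P_\Sigma}+\sum_{A\ni i}\pi_A\underline\psi_i^A,\qquad \overline{\mathbb P}_{\mathrm{pg}}(Q_i)=\pi_\varnothing\frac{p_i}{P_\Sigma}+\sum_{A\ni i}\pi_A\overline\psi_i^A,$$

$$\overline{\mathcal U}^{\mathrm{pg}}_{j|i,T}=\pi_\varnothing\frac{p_i}{P_\Sigma}\Big(1+\frac{1-p_j}{P_\Sigma}\Big)+\sum_{A\ni i}\pi_A\overline\psi_i^A\Big(1+\mathbf 1\{j\in A\}\,\overline\mu^A_{j|i,T}\Big).$$

These are the constants of Appendix H of ZLW, written as expectations. Their integration variable is $x=p_i-M_i$, their root at the shifted level $x+p_h-p_i$ is $\theta_h(M_i)$, and their piecewise first-passage envelope is $\mathcal H_j(M_i)$. Their singleton term is the summand $A=\{i\}$.

**Theorem 2 (Two-sided regret envelope; ZLW).**

1. **Regularized greedy.** *Let $\alpha>0$ and let Assumption 1 hold. Put $R_{\mathrm{linear}}(T)=T\sum_i\delta_i\widetilde{\mathbb P}(Q_i)$ and $R_{\mathrm{transient}}=(K-1)\Delta_1$. Then, for all $T$,*

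$$R_{\mathrm{linear}}(T)(1-o(1))-o(1)\le R(T)\le\bigl(R_{\mathrm{linear}}(T)+R_{\mathrm{transient}}\bigr)(1+o(1)).$$

   *The $o(1)$ terms do not depend on $T$, and the additive one decays faster than every power of $\Delta_1$.*

2. **Pure greedy.** *Let $\alpha=\beta=0$. Then, for all $T$,*

$$R(T)\ge T\sum_i\delta_i\underline{\mathbb P}_{\mathrm{pg}}(Q_i)-\sum_{i,j:\,p_j>p_i}(p_j-p_i)\,\overline{\mathcal U}^{\mathrm{pg}}_{j|i,T},$$

$$R(T)\le T\sum_i\delta_i\overline{\mathbb P}_{\mathrm{pg}}(Q_i)+\sum_{i,j:\,p_j<p_i}(p_i-p_j)\,\overline{\mathcal U}^{\mathrm{pg}}_{j|i,T}.$$

Uniformity in $T$ is the substance of Part 1. For a fixed $T$, both $R(T)$ and $R_{\mathrm{linear}}(T)$ are $O(T\delta_K)=o(1)$, and the inequalities are immediate. ZLW keep $T$ outside the remainders in their proofs, and we prove this stronger form.

### 2.4. Proof Roadmap: An Exponential Race and a Deterministic Cutoff

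Appendix A proves that no arm is pulled again once its score falls below another arm's minimum, and it bounds the law of $M_j$. Appendix B computes the probability that arm $i$ has the largest minimum when each $p_j-M_j$ is replaced by an exact exponential variable. It also shows that a small handicap barely changes this probability. Appendix C couples the true minima with the exponential ones and obtains the following result.

**Theorem 3 (Absorbing probabilities at a finite cutoff).** *Let Assumption 1 hold and put $n=\lceil\Delta_1^5\rceil$. For each suboptimal arm $i$, the nested events*

$$B_i:=\{N_j\le n\ \ \forall j\ne i\}\ \subseteq\ Q_i\ \subseteq\ \{N_i>n\}$$

*all have probability $(1+o(1))\widetilde{\mathbb P}(Q_i)$.*

The smallest event gives the lower envelope, and the largest gives the linear part of the upper envelope. None of the three events involves $T$, which is why the remainders are uniform. Appendix D treats pure greedy and uses only Appendix A.

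## 3. Conclusion

The regularized envelope rests on a separation of scales. The scores settle after polynomially many pulls, whereas suboptimal absorption is rarer than any inverse polynomial in $\Delta_1$. A crude bound on the settling time is therefore enough on rare trajectories. The constant $(K-1)\Delta_1$ comes from typical trajectories, on which every suboptimal arm can be compared with one deterministic level.

---

# Electronic Companion

## A. Score Minima and Boundary Crossing

This section proves one fact about the policy and one about a single reward stream.

**Lemma A.1 (Score floor).** *If $y\le M_i$ for some arm $i$, then $N_j\le\tau_j(y)$ for every arm $j$.*

*Proof.* After $\tau_j(y)$ pulls, the score of arm $j$ is below $y$. The score of arm $i$ is never below $y$, so arm $j$ is not chosen again. ∎

**Lemma A.2 (One-arm crossing estimates).** *Let $\alpha>0$ and $0<y\le p_1$, and put $b=\alpha-\beta y\ge0$. Then*

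$$e^{-\theta_j(y)(b+y)}\le\mathbb P(M_j<y)\le\mathbb P(M_j\le y)\le e^{-\theta_j(y)b},\tag{A.1}$$

$$\mathbb E[\tau_j(y);\ \tau_j(y)<\infty]\le e^{-\theta_j(y)b}\,\frac{b+y}{v_j(y)}\qquad(y\ne p_j).\tag{A.2}$$

*Moreover, $0<M_j<p_j$ almost surely, and, uniformly over $p_j\in[\epsilon_{\mathrm p},1-\epsilon_{\mathrm p}]$,*

$$\theta_j(p_j-x)=2x/\sigma_j^2+O(x^2)\qquad\text{as }x\downarrow0.\tag{A.3}$$

*Proof.* We drop the index $j$.

*Step 1. The root.* Let $X\sim\mathrm{Bernoulli}(p)$ and $g(t)=t^{-1}\log\mathbb Ee^{t(p-X)}$ for $t>0$. This is the chord slope of a strictly convex function that vanishes at $0$, so $g$ is continuous and strictly increasing. Since $X$ is bounded, Taylor's theorem gives $g(t)=\sigma^2t/2+O(t^2)$ with an absolute constant. At the level $y=p-x<p$, the equation $\varphi(t)=1$ reads $g(t)=x$. Hence $\theta(p-x)=g^{-1}(x)$. This proves (A.3) and shows that $\theta$ is continuous on $(0,1)$.

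*Step 2. Change of measure.* Let $y\ne p$, and write $\theta,v,\tau$ for their values at $y$. Put $U_k=ky-S(k)$. Then $Y(k)<y$ exactly when $U_k>b$. The walk starts at $0\le b$ and its steps are at most $y$, so $U_{\tau\wedge k}\le b+y$.

Under a new measure $\mathbb P^*$, let the rewards be independent with success probability $p^*=pe^{-\theta(1-y)}$. The equation $\varphi(\theta)=1$ says that $1-p^*=(1-p)e^{\theta y}$. Thus $d\mathbb P/d\mathbb P^*=e^{-\theta U_k}$ on the first $k$ rewards, and $\mathbb E^*U_1=\varphi'(\theta)=v>0$. Wald's identity for the bounded stopping time $\tau\wedge k$ gives

$$v\,\mathbb E^*[\tau\wedge k]=\mathbb E^*U_{\tau\wedge k}\le b+y.$$

Therefore $\mathbb E^*\tau\le(b+y)/v$, and in particular $\mathbb P^*(\tau<\infty)=1$. On $\{\tau=k\}$ we have $b<U_k\le b+y$, so

$$e^{-\theta(b+y)}\,\mathbb P^*(\tau=k)\le\mathbb P(\tau=k)\le e^{-\theta b}\,\mathbb P^*(\tau=k).$$

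Summing over $k$ gives both bounds on $\mathbb P(M<y)$. Summing with weight $k$ gives (A.2).

*Step 3. Limits.* Letting $y\uparrow p$ in the lower bound shows that $M<p$ almost surely. Hence all four terms in (A.1) equal one when $y\ge p$. For $y<p$, the bound on $\mathbb P(M\le y)$ follows from the bound on $\mathbb P(M<y')$ as $y'\downarrow y$. Finally, $M>0$ almost surely, because the scores are positive and converge to $p$ by the strong law. ∎

## B. The Exponential Race

This section identifies the closed-form expression as a winning probability. Fix $\lambda>0$, and let $Z_1,\dots,Z_K$ be independent, with each $p_j-Z_j$ exponential of rate $\lambda$. Define the lead of arm $i$ and its winning probability by

$$D_i=Z_i-\max_{j\ne i}Z_j,\qquad w_i=\mathbb P(D_i>0).$$

The law of $D_i$ has no atoms.

**Lemma B.1 (Winning probability and its stability).** *For every arm $i$ and every real $s$,*

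$$w_i=\sum_{m=i}^K\frac1m\exp\Big\{-\lambda\sum_{h=1}^m\delta_{hm}\Big\}\big[1-e^{-m\lambda\delta_{m,m+1}}\big],\tag{B.1}$$

$$K^{-1}e^{-K\lambda\delta_K}\le w_i\le e^{-\lambda\delta_i},\tag{B.2}$$

$$e^{-K\lambda|s|}\,w_i\le\mathbb P(D_i>s)\le e^{K\lambda|s|}\,w_i.\tag{B.3}$$

*Proof.* Put $p_{K+1}=-\infty$, and split according to the interval $(p_{m+1},p_m]$ that contains $\max_jZ_j$. Only arms $1,\dots,m$ can exceed $p_{m+1}$. The event $\{\max_jZ_j\le p_m\}$ has probability $\exp\{-\lambda\sum_{h\le m}\delta_{hm}\}$. Given this event, memorylessness makes $p_m-Z_1,\dots,p_m-Z_m$ independent exponentials of rate $\lambda$. The maximum then exceeds $p_{m+1}$ with probability $1-e^{-m\lambda\delta_{m,m+1}}$, and in that case each of the first $m$ arms is equally likely to attain it. This proves (B.1).

The term $m=K$ gives the lower bound in (B.2). The upper bound holds because $D_i>0$ forces $Z_1\le p_i$.

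For (B.3), write $\mathbb P(D_i>s)=\mathbb E\,\Phi(Z_i-s)$, where

$$\Phi(z)=\exp\Big\{-\lambda\sum_{j\ne i}(p_j-z)_+\Big\}$$

is the distribution function of $\max_{j\ne i}Z_j$. The claim follows because $\log\Phi$ is $K\lambda$-Lipschitz. ∎

## C. Regularized Greedy Regime

This section proves Theorem 3 and then Part 1 of Theorem 2. Write $\Delta=\Delta_1$, which we take to be large, and use Appendix B with $\lambda=\lambda_1=\Theta(\Delta)$. Put $u=\Delta^{-(1+\kappa)/2}$ and $r=\Delta^{-(1+2\kappa)/4}$. Since $1/2<\kappa<1$, every suboptimal arm $i$ satisfies

$$\Delta^{-1}\log\Delta\ll u\ll\delta_i\ll r\ll\Delta^{-1/2},\tag{C.1}$$

where $a\ll a'$ means $a/a'\to0$.

### C.1. Absorbing Probabilities

*Proof of Theorem 3.*

*Step 1. Coupling.* Let $0<x\le r$ and $y=p_j-x$. Then $b=\Delta+\beta(\delta_j+x)$, so both $b$ and $b+y$ equal $\Delta(1+O(r))$. Also $\sigma_j^2=\sigma_1^2(1+O(r))$. By (A.3), both $\theta_j(y)b$ and $\theta_j(y)(b+y)$ equal $\lambda x(1+O(r))$. Hence there is a constant $C\ge1$ such that, with $\xi=Cr^2$, (A.1) gives

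$$e^{-\lambda(x+\xi)}\le\mathbb P(M_j<p_j-x)\le\mathbb P(M_j\le p_j-x)\le e^{-\lambda(x-\xi)},\qquad0<x\le r.\tag{C.2}$$

By (C.1), $\lambda\xi\to0$ and $\xi\ge\Delta^{-2}$.

Let $F_j$ be the distribution function of $M_j$. Using fresh independent randomness, draw $V_j$ uniformly from the interval $[F_j(M_j-),F_j(M_j)]$. This is the distributional transform, and it makes $V_j$ uniform on $(0,1)$ whatever the law of $M_j$ (Rüschendorf, 2009). The variables

$$Z_j=p_j+\lambda^{-1}\log V_j$$

are independent and have the law specified in Appendix B. Taking $x=p_j-M_j$ in (C.2) shows that

$$|Z_j-M_j|\le\xi\qquad\text{whenever }M_j\ge p_j-r.\tag{C.3}$$

*Step 2. A good event.* Let $G$ be the event that, for every arm $j$,

$$M_j\ge p_j-r\qquad\text{and}\qquad|Y_j(k)-p_j|\le\xi\quad\text{for all }k\ge n.$$

We have $|Y_j(k)-p_j|\le|S_j(k)/k-p_j|+\Delta_j/k$, and $\Delta_j/n=O(\Delta^{-4})$ is at most $\xi/2$. Hoeffding's inequality states that $\mathbb P(|S_j(k)/k-p_j|>\xi/2)\le2e^{-k\xi^2/2}$. Together with (C.2), this gives

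$$\mathbb P(G^c)\le Ke^{-\lambda(r-\xi)}+2K\sum_{k\ge n}e^{-k\xi^2/2}=O\big(e^{-\lambda r}+\Delta^4e^{-\Delta/2}\big)=O(e^{-\lambda r}).$$

Since $\lambda(r-K\delta_K)\to\infty$, the lower bound in (B.2) yields $\mathbb P(G^c)=o(w_i)$.

*Step 3. An arm that passes the cutoff nearly wins the race.* Suppose that $G$ occurs and $N_j>n$, and let $h$ be any other arm. Lemma A.1 gives $\tau_j(M_h)>n$, so $Y_j(k)\ge M_h$ for $k\le n$. For $k>n$, the definition of $G$ gives $Y_j(k)\ge Y_j(n)-2\xi\ge M_h-2\xi$. Thus $M_j\ge M_h-2\xi$, and (C.3) gives $Z_j\ge Z_h-4\xi$. We have shown that

$$\text{on }G,\qquad N_j>n\ \Longrightarrow\ D_j\ge-4\xi.$$

If $D_i>4\xi$, then $D_j<-4\xi$ for all $j\ne i$. Consequently,

$$G\cap\{D_i>4\xi\}\ \subseteq\ B_i\ \subseteq\ Q_i\ \subseteq\ \{N_i>n\}\ \subseteq\ G^c\cup\{D_i\ge-4\xi\}.$$

By (B.3), Step 2 and $\lambda\xi\to0$, the two outer events have probability $(1+o(1))w_i$. So do the three events between them.

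*Step 4. Restoring the individual rates.* Formula (B.1) is $\widetilde{\mathbb P}(Q_i)$ with each $\lambda_h$ replaced by $\lambda$, and $\lambda_h=\lambda(1+O(r))$. In each summand, this replacement changes the first exponent by $O(\lambda r\delta_K)=o(1)$. It changes the bracket by a factor $1+O(r)$, because concavity places $(1-e^{-ct})/(1-e^{-t})$ between $1$ and $c$ for $c,t>0$. Brackets with $\delta_{m,m+1}\in\{0,\infty\}$ do not change. All summands are nonnegative, so $w_i=(1+o(1))\widetilde{\mathbb P}(Q_i)$. ∎

### C.2. Regret Synthesis

*Proof of Theorem 2, Part 1.* For each suboptimal arm $i$ and every $T$,

$$(T-Kn)\mathbf 1_{B_i}\ \le\ N_i(T)\ \le\ T\,\mathbf 1\{N_i>n\}+n\,\mathbf 1\{M_1<p_1-u\}+\tau_i(p_1-u).\tag{C.4}$$

The left inequality holds because the other arms take at most $Kn$ pulls on $B_i$. The right inequality follows from Lemma A.1 when $M_1\ge p_1-u$. Otherwise it follows from $N_i(T)\le T\,\mathbf 1\{N_i>n\}+n$.

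We take expectations in (C.4). By Theorem 3, the coefficient of $T$ on each side is $(1+o(1))\widetilde{\mathbb P}(Q_i)$. By Step 3 above, (B.2) and (C.2),

$$Kn\,\mathbb P(B_i)=O(\Delta^5e^{-\lambda\delta_i}),\qquad n\,\mathbb P(M_1<p_1-u)=O(\Delta^5e^{-\lambda u}).$$

Both decay faster than every power of $\Delta$, by (C.1).

The level $y=p_1-u$ exceeds $p_i$. Hence $\tau_i(y)<\infty$ almost surely, $\theta_i(y)=0$, and $v_i(y)=\delta_i-u$. By (A.2) and (C.1),

$$\delta_i\,\mathbb E\,\tau_i(p_1-u)\le\delta_i\,\frac{\Delta+\beta u+1}{\delta_i-u}=(1+o(1))\Delta.$$

Multiply (C.4) by $\delta_i$ and sum over the at most $K-1$ suboptimal arms. This gives both inequalities, and no remainder depends on $T$. ∎

## D. Pure Greedy Regime

This section proves Part 2 by centering the regret at an arm defined from the reward streams. We do not need to know that the policy absorbs into this arm.

*Proof of Theorem 2, Part 2.*

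*Step 1. Centering.* For any random arm $I$, the identity $\sum_jN_j(T)=T$ gives

$$R(T)=T\sum_i\delta_i\,\mathbb P(I=i)+\sum_{i,j}(p_i-p_j)\,\mathbb E[N_j(T);\ I=i].$$

Dropping the positive terms of the double sum gives a lower bound, and dropping the negative terms gives an upper bound. It therefore suffices to construct $I$ such that

$$\underline{\mathbb P}_{\mathrm{pg}}(Q_i)\le\mathbb P(I=i)\le\overline{\mathbb P}_{\mathrm{pg}}(Q_i),\qquad\mathbb E[N_j(T);\ I=i]\le\overline{\mathcal U}^{\mathrm{pg}}_{j|i,T}\quad(p_j\ne p_i).\tag{D.1}$$

The set of arms whose first reward is a success equals $A$ with probability $\pi_A$. Write $\mathbb P_A$ and $\mathbb E_A$ for conditioning on this event. An arm with a success keeps a positive score forever. So, after initialization, no arm of score zero is pulled once some arm has succeeded.

*Step 2. No initial success.* If $A=\varnothing$, arms are drawn uniformly until one succeeds, and only that arm is pulled afterwards. Let $I$ be this arm. Each draw fails with probability $\rho=1-P_\Sigma/K$, so

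$$\mathbb P_\varnothing(I=i)=\sum_{t\ge0}\rho^t\,\frac{p_i}{K}=\frac{p_i}{P_\Sigma}.$$

For $j\ne i$, counting the initial pull and the failed draws of arm $j$ gives

$$\mathbb E_\varnothing[N_j;\ I=i]=\frac{p_i}{P_\Sigma}+\sum_{t\ge0}\rho^t\,\frac{1-p_j}{K}\,\frac{p_i}{P_\Sigma}=\frac{p_i}{P_\Sigma}\Big(1+\frac{1-p_j}{P_\Sigma}\Big).$$

*Step 3. At least one initial success.* Let $A\ne\varnothing$, and delete the first reward from each stream. After $k\ge0$ further pulls, an arm $h\in A$ has score $(S_h(k)+1)/(k+1)$. Define $M_h$ and $\tau_h$ from these fresh streams with parameters $(1,1)$. Lemma A.2 then applies with $b=1-y$ and $b+y=1$.

Let $I$ be the smallest index that maximizes $M_h$ over $A$. For $i\in A$ and given $M_i=y$, the probability of $\{I=i\}$ lies between $\prod_h\mathbb P(M_h<y)$ and $\prod_h\mathbb P(M_h\le y)$, where $h$ ranges over $A\setminus\{i\}$. By (A.1),

$$\underline\psi_i^A\le\mathbb P_A(I=i)\le\overline\psi_i^A.$$

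If $j\notin A$, then $N_j=1$, so $\mathbb E_A[N_j(T);\ I=i]\le\overline\psi_i^A$.

Now let $j\in A$ with $p_j\ne p_i$. The score of arm $i$ starts at $1$ and is never below $M_i$, so $N_j\le1+\tau_j(M_i)$ as in Lemma A.1. On $\{I=i\}$, either $M_j<M_i$, in which case $\tau_j(M_i)<\infty$, or $M_j=M_i=\max_{h\in A}M_h$. Hence

$$\begin{aligned}(N_j(T)-1)\,\mathbf 1\{I=i\}\le{}&\min\{T,\tau_j(M_i)\}\,\mathbf 1\big\{\tau_j(M_i)<\infty,\ M_h\le M_i\ \forall h\in A\setminus\{i,j\}\big\}\\&+T\,\mathbf 1\Big\{M_j=M_i=\max_{h\in A}M_h\Big\}.\end{aligned}$$

Condition on all streams except that of arm $j$. By (A.2), the conditional mean of $\min\{T,\tau_j(M_i)\}\mathbf 1\{\tau_j(M_i)<\infty\}$ is at most $\mathcal H_j(M_i)$. The right side of the display therefore has expectation at most the right side of (1), and

$$\mathbb E_A[N_j(T);\ I=i]\le\overline\psi_i^A+\underline\psi_i^A\,\overline\mu^A_{j|i,T}\le\overline\psi_i^A\big(1+\overline\mu^A_{j|i,T}\big).$$

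Averaging the bounds of Steps 2 and 3 with the weights $\pi_A$ gives (D.1). ∎
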